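\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\def\hang{\hangindent\parindent}
\def\rf{\smallskip\par\noindent\hang}
\def\nin{\noindent}
\newcommand{\heading}[1]{\bigskip\noindent{\large\bf #1}\par\medskip\noindent\ignorespaces}
\newcommand{\proofpart}[1]{\medskip\noindent{\bf #1}\par\smallskip\noindent\ignorespaces}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\baselineskip=18pt

\begin{center}
{\Large\bf The smallest expected length of conditionally valid confidence intervals in regression after a preliminary F test or variable selection}
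\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}{\bf Abstract}\end{center}

\nin Consider a normal linear regression model with unknown error variance and $m$ residual degrees of freedom. Suppose that a submodel is selected using the data, and that we require a confidence interval for a linear combination $\theta$ of the regression parameters with coverage at least $1-\alpha$ conditional on the model selected. The standard conditional intervals, derived for known variance, typically have infinite expected length. Our aim is to find the smallest expected length that is possible when, as in practice, the selection uses the estimated variance. We show that, in units of the standard deviation of the full-model estimator of $\theta$, it is
\[
\{\log(1/\alpha)\,\Pi+o(1)\}\,\log m \qquad\text{as } m\to\infty .
\]
Here $\Pi$ is an explicit Gaussian integral over the part of the boundary of each selection region that lies on the boundary of its convex hull. The lower bound holds for all conditionally valid confidence sets. A single interval attains it at every parameter value. This interval is conditionally valid in finite samples and uses no randomization. The result covers the preliminary F test, minimum AIC, minimum $C_p$, and studentized forward selection, backward elimination and Lasso selection, for any design of full rank. For the F test, $\Pi$ is a one-dimensional integral for any number of restrictions, and we also give conditionally valid intervals in closed form. These are illustrated with an analysis of covariance in which ``parallelism'' is tested.

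\bigskip

\nin{\sl Keywords:} AIC, conditional coverage, expected length, preliminary F test, selective inference.

\newpage

\heading{1. Introduction}
Suppose that $Y=X\beta+\varepsilon$, where $X$ is a known $n\times p$ matrix of rank $p$, $\varepsilon\sim N(0,\sigma^2I_n)$ and both $\beta$ and $\sigma^2$ are unknown. Let $m=n-p\ge1$. We want a confidence interval for $\theta=a^T\beta$, for a given $a\ne0$. Before this interval is constructed, the data are used to select a submodel. The basic example is a preliminary F test of $\tau=0$, where $\tau=C^T\beta$ and $C$ is a $p\times s$ matrix of rank $s$. (A nonzero hypothesized value is removed by translating $Y$.)

Kabaila and Farchione (2010) compute the minimum coverage probability of the naive interval, which treats the outcome of this test as if it had been known in advance. They find that it can be extremely small. This raises the question of what can be reported instead, and at what cost in length. The naive interval is meant to be read in the light of the selected model, so it is natural to require coverage $1-\alpha$ conditional on that model. This is the requirement of Lee et al (2016) and Fithian et al (2014). Even the usual full-model interval need not meet it, cf.\ Olshen (1973). Conditional methods after AIC selection and after F tests are given by R\"ugamer and Greven (2018) and McGough et al (2025).

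What is known about the cost is discouraging. For known $\sigma$, Kivaranovic and Leeb (2021) prove that the standard conditional interval has infinite expected length whenever the selection confines the estimator to a set that is bounded above or below. The same is true if an estimator of $\sigma$ is substituted into this interval. For the mean of the largest of several normal observations, Hoff and Tokdar (2025) prove that every interval with constant conditional coverage has infinite expected length. The usual remedies are to randomize the selection (Kivaranovic and Leeb, 2024) or to give up conditional coverage (Andrews et al, 2024).

The classical selection procedures, however, compare regression estimates with an {\sl estimated} standard deviation. Our aim is to find the smallest expected length of a conditionally valid confidence set after such a procedure, with no change to the procedure or to the coverage requirement. As far as we know, neither this quantity nor its order of magnitude has been found before.

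In Section 2, we describe the selection events considered and a confidence interval $J$. In Section 3, we show that the smallest expected length grows like $\log m$, we find the exact constant and we show that $J$ attains it at all parameter values simultaneously. We also give finite-sample results for the F test. In Section 4, these are applied to the analysis of covariance considered by Kabaila and Farchione (2010).

\heading{2. Description of the selection events and the confidence interval}
Let $\hat\beta$ be the least squares estimator, $\hat\Theta=a^T\hat\beta$, $\hat\Sigma^2=\|Y-X\hat\beta\|^2/m$ and $v_{11}=a^T(X^TX)^{-1}a$. Choose an orthogonal matrix $O$ with first row $v_{11}^{-1/2}a^T(X^TX)^{-1/2}$ and define
\[
Z=O(X^TX)^{1/2}\hat\beta,\qquad \mu=E(Z),\qquad \zeta=\mu/\sigma,\qquad W=\hat\Sigma/\sigma,\qquad T=Z/\hat\Sigma .
\]
Then $Z\sim N(\mu,\sigma^2I_p)$ is independent of $mW^2\sim\chi^2_m$. Also $\theta=\sqrt{v_{11}}\,\mu_1$ and $\hat\Theta=\sqrt{v_{11}}\,Z_1$. We write $e_1$ for the first coordinate vector, $\phi_p$ for the $N(0,I_p)$ density, $\phi=\phi_1$, $\chi(\cdot)$ for an indicator, $\conv$ for convex hull and $dS$ for $(p-1)$-dimensional surface measure.

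Each outcome of the selection is an event $\{T\in A_m\}$, where $A_m$ is a Borel set. For example, the F statistic is $F=\|HT\|^2/s$, where $H$ is an orthogonal projection of rank $s$. A confidence set $K$ is any jointly measurable, possibly randomized, function of $Y$. We call it {\sl conditionally valid} if
\begin{equation}\label{valid}
P(\theta\notin K,\ T\in A_m)\le\alpha\,P(T\in A_m)\qquad\text{for all }(\beta,\sigma^2),
\end{equation}
where $0<\alpha<1$. With $|K|$ denoting Lebesgue measure, define
\[
\cL(K)=E\big(|K|\,\chi(T\in A_m)\big)\big/\big(\sigma\sqrt{v_{11}}\big).
\]
The sum of these quantities over the outcomes of the selection is the expected length, in units of the standard deviation of $\hat\Theta$. We let $m\to\infty$ with $p$, $\zeta$ and the candidate models (as sets of values of $\mu$) fixed. This is what happens when a design is replicated and $\beta$ is of order $n^{-1/2}$.

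We call the selection event {\sl regular} if the following hold. There is a nonzero polynomial with real zero set $\cZ\subset\R^p$, and a nonempty set $A=-A$ that is a union of connected components of $\R^p\setminus\cZ$. There are finitely many (possibly no) distinct cylinders
\[
\cW_i=\{t:\|H_it\|=r_i\}\subset\cZ ,
\]
called {\sl walls}, where $H_i$ is a nonzero orthogonal projection and $r_i>0$. Finally, for some $c_0$ and all large $m$:
\begin{itemize}
\item[(R1)] if $\dist(t,\cZ)>c_0(1+\|t\|)/m$, then $t\in A_m$ if and only if $t\in A$;
\item[(R2)] $\|H_it\|\le r_i+c_0/m$ for every $t\in A_m$ and every $i$;
\item[(R3)] $S$-almost every point of $\partial A$ lies on a wall or in the interior of $\conv A$.
\end{itemize}
A wall with $H_i$ of rank one is a pair of parallel hyperplanes.

\begin{proposition}
The following selection events are regular.
\begin{itemize}
\item[(a)] Acceptance, and rejection, by an F test with a fixed level of significance.
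\item[(b)] Selection of a given model by minimizing $C_p$ or AIC over any finite family of linear models that includes the full model.
\item[(c)] Any event $\{T\in A_*\}$, where $A_*=-A_*$ is a fixed finite union of polyhedra with positive volume (a null set being discarded).
\end{itemize}
\end{proposition}

\nin The proof is in Appendix B. Case (c) includes forward selection and backward elimination, using fixed thresholds for t statistics that are studentized by $\hat\Sigma$. It also includes the set of variables selected by the Lasso with penalty $\lambda\hat\Sigma\sum_j\|X_j\|\,|\beta_j|$, where $X_j$ is the $j$th column of $X$ and $\lambda$ is fixed (see Lee et al, 2016, for the polyhedra).

The interval $J$ combines two tests. For $t\in\R^p$ and $d\in\R$, define
\[
w_x=\big\{1+(2dx-x^2)/m\big\}^{1/2}\qquad\text{and}\qquad t_x=(t+xe_1)/w_x ,
\]
for those $x$ for which the quantity in braces is positive. With integrals taken over such $x$, and $0/0=1$, let
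\[
\cP(t,d)=\frac{\int\chi(w_x\le1)\,\chi(t_x\in A_m)\,w_x^{m-2}\,dx}{\int\chi(t_x\in A_m)\,w_x^{m-2}\,dx}.
\]
Then $\cP(T,d)$ is a $p$-value for the hypothesis $\theta=\hat\Theta+\sqrt{v_{11}}\,\hat\Sigma\,d$. It is the selective t test of Fithian et al (2014), with rejection for large absolute values of the t statistic.

The second test concerns the whole vector $\mu$, and it is what removes the distant parameter values. Let $h$ be the probability density on $\R^p$ proportional to $(1+\|t\|)^{-p-1}$. For $\delta\in\R^p$, define
\[
\cE(t,\delta)=h(t)\int_{A_m}\int_1^\infty\chi\Big(2\delta^T(\rho t'-t)\ge\|\rho t'-t\|^2+m(\rho^2-1)\Big)\,\rho^{n-2}\,d\rho\,dt' .
\]
Large values of $\cE(T,\delta)$ are evidence against $\mu=Z+\hat\Sigma\,\delta$. Now let
\[
D_\pm(t)=\sup\big\{\pm\delta_1:\ \cE(t,\delta)<n/\alpha\ \text{ and }\ \cP(t,\delta_1)>\alpha(1-1/n)\big\}.
\]
These functions are nonnegative, since $\delta=0$ qualifies. They are Lebesgue measurable, since $\{D_\pm>d\}$ is the projection of a Borel set. Our confidence interval is
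\[
J=\Big[\hat\Theta-\sqrt{v_{11}}\,\hat\Sigma\,D_-(T),\ \ \hat\Theta+\sqrt{v_{11}}\,\hat\Sigma\,D_+(T)\Big].
\]
Spending a small part of $\alpha$ on a confidence set for the whole parameter is in the spirit of Berger and Boos (1994). The coverage of that set follows from Markov's inequality, as in Wasserman et al (2020).

\heading{3. The smallest expected length of a conditionally valid confidence interval}
Near the wall $\cW_i$, define $\nu(t)=H_it/\|H_it\|$, which is the outward unit normal on the wall. Let
\[
\Pi(\zeta)=\sum_i\int_{\cW_i\cap\partial A}|\nu_1(t)|\,\phi_p(t-\zeta)\,dS(t).
\]
By (R2) and (R3), the region of integration is $\partial A\cap\partial(\conv A)$, apart from a null set. Our main result is as follows.

\begin{theorem}
Suppose that the selection event is regular.
\begin{itemize}
\item[(a)] The interval $J$ is conditionally valid for every $m$.
\item[(b)] For every sequence of conditionally valid confidence sets $K_m$ and every $\zeta$,
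\[
\liminf_{m\to\infty}\ \cL(K_m)/\log m\ \ge\ \log(1/\alpha)\,\Pi(\zeta).
\]
\item[(c)] For every $\zeta$,
\[
\lim_{m\to\infty}\ \cL(J)/\log m\ =\ \log(1/\alpha)\,\Pi(\zeta).
\]
\end{itemize}
\end{theorem}

\nin Appendix A contains the proof. It also shows that $J$ has finite expected length for each fixed $m\ge2$ for which $A_m$ contains a ball and its reflection in the origin.

Informally, the logarithm arises as follows. If $\mu$ lies $\lambda$ standard deviations beyond a wall then, given the selection, the depth of $T$ inside this wall is approximately exponential with rate $\lambda$. So this value of $\mu$ survives when the observed depth is less than $\log(1/\alpha)/\lambda$, which has probability of order $1/\lambda$. For known $\sigma$, the resulting integral $\int d\lambda/\lambda$ diverges. With studentized selection, a value of $\lambda$ much larger than $m$ could produce the selection only by inflating $\hat\Sigma$, and the data then contradict it. The integral therefore stops near $m$.

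Theorem 1 has three notable features. Firstly, the set $K_m$ in (b) may be tailored to the true $\zeta$, whereas $J$ is not. So, to first order, nothing is gained by favouring some parameter values over others. Secondly, only the exposed part of the boundary matters: a boundary that is interior to $\conv A$ makes no first-order contribution. Thirdly, the theorem applies to each outcome separately, so $a$ may depend on the selected model.

For the F test we use the parametrization of Kabaila and Farchione (2010). Let $V_{22}=C^T(X^TX)^{-1}C$,
\[
b=v_{11}^{-1/2}V_{22}^{-1/2}C^T(X^TX)^{-1}a\qquad\text{and}\qquad\gamma=V_{22}^{-1/2}\tau/\sigma ,
\]
and let $\psi$ be the cosine of the angle between $b$ and $\gamma$ (with $\psi=1$ if either is zero). Then $\|He_1\|=\|b\|$, $\|H\zeta\|=\|\gamma\|$ and $e_1^TH\zeta=\psi\|b\|\,\|\gamma\|$.

\begin{corollary}
{\rm(a)} Suppose that the F test has level $\alpha_0$, and let $r^2$ be the $1-\alpha_0$ quantile of $\chi^2_s$. For rejection, $\Pi=0$. For acceptance,
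\[
\Pi=\|b\|\ E\Big[\Big\{\phi\big(\sqrt{r^2-Q}-\psi\|\gamma\|\big)+\phi\big(\sqrt{r^2-Q}+\psi\|\gamma\|\big)\Big\}\,\chi(Q<r^2)\Big],
\]
where $Q$ is noncentral chi squared with $s-1$ degrees of freedom and noncentrality $(1-\psi^2)\|\gamma\|^2$ (and $Q=0$ if $s=1$). When $\tau=0$, this is $\sqrt{8/\pi}\,\|b\|\,f_{s+1}(r^2)$, where $f_{s+1}$ is the $\chi^2_{s+1}$ density.

\smallskip
\nin{\rm(b)} For selection of a model by AIC or $C_p$, $\Pi(\zeta)>0$ if and only if the least squares estimator of $\theta$ under this model is not identically $\hat\Theta$.
\end{corollary}

\nin The proof is in Appendix B. For $\alpha=\alpha_0=0.05$ and $\tau=0$, the coefficient of $\log m$ is $0.35\,\|b\|$ when $s=1$ and $0.19\,\|b\|$ when $s=3$.

For small $m$, simpler intervals are available after an F test. Suppose that we reject when $F>\ell$, so that the level is $\alpha_0=P(F_{s,m}>\ell)$. Let $I(k)=[\hat\Theta\pm k\sqrt{v_{11}}\,\hat\Sigma]$. Let $G(k)$ be the probability that a $t_m$ variable exceeds $k$ in absolute value, and define $t(m)$ by $G(t(m))=\alpha$. Thus $I(t(m))$ is the usual full-model interval. Define
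\[
k_0=m\,\|b\|\big/\sqrt{s\ell}.
\]

\begin{theorem}
For every $m\ge1$ and $s\ge1$, the following hold.
\begin{itemize}
\item[(a)] If $G(k)=\alpha\,G(k_0)$, then $I(k)$ is conditionally valid given $F\le\ell$. If $G(k)=\alpha\,\alpha_0$, then $I(k)$ is conditionally valid given $F>\ell$.
\item[(b)] The usual interval $I(t(m))$ is conditionally valid given $F\le\ell$, provided that
\begin{equation}\label{cond}
\frac{2k_0}{\sqrt{m+k_0^2}}\le\frac{t(m)}{\sqrt{m+t(m)^2}}.
\end{equation}
\item[(c)] If $0<k<k_0$, then the infimum of $P(\theta\in I(k)\mid F\le\ell)$ is $0$.
\end{itemize}
\end{theorem}

\nin Appendix C contains the proof. De Chaisemartin and D'Haultf{\oe}uille (2024) show that passing a preliminary test preserves asymptotic coverage when the tested hypothesis is true. Part (b) is a finite-sample statement of this kind that holds for all values of $\tau$. By part (c), when $b\ne0$ a constant multiplier must grow at least linearly in $m$, whereas the expected length of $J$ grows like $\log m$.

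\heading{4. Application to a real-life data set}
Kabaila and Farchione (2010) examine the weight gain data of Chin et al (1994). There are four treatments, three observations on each and one covariate. Equality of the four slopes is tested at level 0.05, so that $m=4$, $s=3$ and $\ell=6.5914$. The parameter $\theta$ is the difference between the expected responses to two treatments at a given value of the covariate. They report that $\|b\|=0.96869$ and that the naive 0.95 interval has minimum coverage probability 0.0846.

For this value of $\|b\|$ we have $k_0=0.871$. Since $t(4)=2.776$, the two sides of \eqref{cond} are 0.799 and 0.811. Indeed, \eqref{cond} holds for every $\|b\|\le0.98$. So, when ``parallelism'' is accepted, the interval $[\hat\Theta\pm2.776\sqrt{v_{11}}\,\hat\Sigma]$ has conditional coverage at least 0.95, however unequal the true slopes may be. When ``parallelism'' is rejected, Theorem 2(a) shows that the multiplier 6.76 is sufficient.

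\heading{5. Discussion}
The infinite expected length found by Kivaranovic and Leeb (2021) comes from the same mechanism as our lower bound: the interval is long when the data fall just inside the selection region. Apart from the treatment of $\sigma$, the present paper differs from theirs in that it optimizes over all conditionally valid confidence sets. Any such set must have expected length of order at least $\log m$ when $\Pi>0$, and this order is also sufficient.

Theorem 1 is a first-order result, for fixed $p$ and $\zeta$. We have not bounded the remainder, which may matter for moderate $m$. The definition of $J$ involves a $p$-dimensional integral, and we do not claim that it is easy to compute for large $p$. The symmetry $A=-A$ is used in the upper bound, so conditioning on the signs of the selected coefficients is not covered.

\newpage

\heading{Appendix A: Proof of Theorem 1}
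We rescale so that $v_{11}=1$. In Parts 2 and 3 we also rescale so that the true parameter is $(\mu,\sigma)=(\zeta,1)$, and hence $\hat\Sigma=W$. The letter $c$ denotes a positive constant, not depending on $m$, whose value may change. Let $\Pi_+$ and $\Pi_-$ be defined as $\Pi(\zeta)$ is, with $|\nu_1|$ replaced by its positive part $\nu_1^+$ and its negative part respectively.

We use two facts about the zero set $\cZ$ of a nonzero polynomial. Firstly, outside a subset of dimension at most $p-2$, it is locally a smooth hypersurface (Bochnak et al, 1998, Section 3.3). Secondly, by Wongkew (1993), for every ball $U$ of radius $R$ and every $\epsilon>0$,
\begin{equation}\label{tube}
\vol\{t\in U:\dist(t,\cZ)\le\epsilon\}\le c\,\epsilon R^{p-1},
\end{equation}
where $c$ depends only on $p$ and the degree of the polynomial. (For $\epsilon>R$ this is trivial.)

Call a point of $\cW_i$ {\sl ordinary} if it lies on no other wall and $\cZ$ coincides with $\cW_i$ near it. Distinct walls meet in an $S$-null set, so almost every point of a wall is ordinary. By (R1) and (R2), the open set $A$ lies in $\{\|H_it\|<r_i\}$. Hence, near an ordinary point, $A$ coincides with $\{\|H_it\|<r_i\}$ if the point is in $\partial A$, and is empty otherwise.

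\proofpart{Part 1: conditional coverage of $\boldsymbol J$}
Let $\Delta=(\mu-Z)/\hat\Sigma$. Given $(Z_2,\dots,Z_p)$ and $R^2=(Z_1-\theta)^2+m\hat\Sigma^2$, the variable $Z_1-\theta$ has density proportional to $(R^2-u^2)^{m/2-1}$ on $(-R,R)$. Suppose that $Z_1$ is moved to $Z_1+\hat\Sigma x$, with the conditioning variables fixed. Then $\hat\Sigma$ becomes $\hat\Sigma w_x$ and $T$ becomes $t_x$, where $t=T$ and $d=\Delta_1$. Also, $|Z_1-\theta|$ does not decrease if and only if $w_x\le1$. Thus $\cP(T,\Delta_1)$ is the upper tail probability of $|Z_1-\theta|$, given these variables and the selection. It follows that
\begin{equation}\label{cov1}
P\big(\cP(T,\Delta_1)\le\alpha(1-1/n),\ T\in A_m\big)\le\alpha(1-1/n)\,P(T\in A_m).
\end{equation}

The density $f(t,w)$ of $(T,\hat\Sigma)$ is proportional to
\[
w^{n-1}\exp\big\{-(\|wt-\mu\|^2+mw^2)/(2\sigma^2)\big\}.
\]
For $\delta=\mu/w-t$, the inequality in the definition of $\cE(t,\delta)$ is equivalent to
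\[
\|\rho wt'-\mu\|^2+m\rho^2w^2\le\|wt-\mu\|^2+mw^2 ,
\]
and so it implies that $\rho^{n-1}f(t,w)\le f(t',\rho w)$. Therefore
\[
E\,\cE(T,\Delta)\le\int h(t)\,dt\int_1^\infty\rho^{-1}\int_{A_m}\int_0^\infty f(t',\rho w)\,dw\,dt'\,d\rho=P(T\in A_m)\int_1^\infty\rho^{-2}\,d\rho .
\]
The last integral is 1. By Markov's inequality, $P(\cE(T,\Delta)\ge n/\alpha)\le(\alpha/n)P(T\in A_m)$. If $\cE(T,\Delta)<n/\alpha$ and $\cP(T,\Delta_1)>\alpha(1-1/n)$, then $-D_-(T)\le\Delta_1\le D_+(T)$, that is, $\theta\in J$. Together with \eqref{cov1}, this proves (a).

\proofpart{Part 2: the lower bound}
We show that, for every sequence $\theta_m\to\infty$ with $\theta_m/m\to0$,
\begin{equation}\label{low}
\liminf_{m\to\infty}\ \theta_m\,P(\theta_m\in K_m,\ T\in A_m)\ge\log(1/\alpha)\,\Pi_+ .
\end{equation}
Replacing $a$ by $-a$ gives the same bound for $-\theta_m$, with $\Pi_-$. As the sequence is arbitrary, these bounds hold uniformly over $\log m\le\theta_m\le m/\log m$. Part (b) then follows from the identity of Pratt (1961),
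\[
\cL(K_m)=\int P(x\in K_m,\ T\in A_m)\,dx ,
\]
on integrating over $\log m\le|x|\le m/\log m$. To prove \eqref{low}, we use the standard device of bounding the performance of a test by a mixture of null distributions (see e.g.\ Elliott et al, 2015).

Fix $\eta\in(0,1)$, different from every $\|H_ie_1\|$. Consider one wall, with projection $H$ of rank $k$ and radius $r$. For a unit vector $u$ in the range of $H$ with $u_1>\eta$, define
\[
\lambda=\lambda(u)=\frac{\theta_m-\zeta_1}{u_1-r\theta_m/m}.
\]
Then $\lambda u_1/\theta_m\to1$ uniformly in $u$, so that $1/2\le\lambda/\theta_m\le2/\eta$ for large $m$. Consider the parameter value
\[
\sigma_u^2=(1+\lambda r/m)^{-1},\qquad\mu_u=\sigma_u^2\,(\zeta+\lambda u).
\]
By the choice of $\lambda$, the first component of $\mu_u$ is $\theta_m$. The likelihood ratio of this parameter value to the true one, at $(Z,\hat\Sigma)=(z,w)$, is a constant multiple of
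\[
L_u=\exp\Big\{-\lambda(rw-u^Tz)-\frac{\lambda r}{2}(w-1)^2-\frac{\lambda r}{2m}\|z\|^2\Big\}.
\]
For the $i$th wall, define
\[
\Lambda_i=\frac1\alpha\int_{u_1>\eta}\Big(\frac{\lambda r}{2\pi}\Big)^{(k-1)/2}L_u\,du ,
\]
where $du$ is surface measure on the unit sphere of the range of $H$ (counting measure if $k=1$). Let $\Lambda=\sum_i\Lambda_i$ and $\varphi=\chi(\theta_m\in K_m)$. Write $E_A$ for expectation restricted to the event $\{T\in A_m\}$. Applying \eqref{valid} at each $(\mu_u,\sigma_u^2)$ and integrating over $u$, we obtain $E_A\{\Lambda(1-\varphi-\alpha)\}\le0$. Let $\chi_i$ indicate that $\cW_i$ is the unique wall nearest to $T$. Then
\begin{align}
E_A(\varphi)&\ge E_A\{\varphi+\Lambda(1-\varphi)-\alpha\Lambda\}\ge E_A\{\min(\Lambda,1)-\alpha\Lambda\}\notag\\
&\ge\sum_iE_A(g_i),\qquad\text{where }g_i=\chi_i\min(\Lambda_i,1)-\alpha\Lambda_i .\label{lagr}
\end{align}

We now find the limit of $\theta_mE_A(g_i)$. Write $z=\xi+\varrho\,\omega$, where $\xi=(I_p-H)z$ and $\varrho=\|Hz\|$, and replace $\varrho$ by the variable $y=\theta_m(rw-\varrho)$. Then $\theta_mE_A(g_i)=E\,\Phi_m(W)$, where
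\[
\Phi_m(w)=\iiint\chi(z/w\in A_m)\,g_i\ \phi_p(z-\zeta)\,\varrho^{k-1}\,d\xi\,d\omega\,dy .
\]
In these coordinates,
\begin{equation}\label{expo}
\lambda(rw-u^Tz)=(\lambda/\theta_m)\,y+\lambda\varrho\,\|u-\omega\|^2/2 .
\end{equation}
By (R2), $y\ge-c_0w\theta_m/m$ when $z/w\in A_m$. For large $m$ it follows that $y\ge-w$ and that $\exp(-\lambda y/\theta_m)\le e^{w-y/2}$. Integrating over $u$ gives $\Lambda_i\le c\,\varrho^{-(k-1)/2}e^{w-y/2}$. Since $|g_i|\le2\Lambda_i$, the integrand of $\Phi_m(w)$ is bounded in absolute value by
\begin{equation}\label{dom}
c\,e^{w-y/2}\,\chi(y\ge-w)\exp\{-\|\xi-(I_p-H)\zeta\|^2/2\}.
\end{equation}
In particular, $|\Phi_m(w)|\le ce^{2w}$. Let $\epsilon_m=(m\theta_m)^{-1/4}$, so that $\sqrt m\,\epsilon_m\to\infty$ and $\theta_m\epsilon_m^2\to0$. Now $P(|W-1|>\epsilon_m)\to0$ and $E(e^{4W})$ is bounded in $m$. So the event $|W-1|>\epsilon_m$ contributes $o(1)$ to $E\,\Phi_m(W)$.

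Take any sequence $w=w(m)$ with $|w-1|\le\epsilon_m$. Fix $(\xi,\omega,y)$ such that $y\ne0$, $\omega_1\ne\eta$ and $t^*=\xi+r\omega$ is an ordinary point. This excludes only a null set. Then $z\to t^*$ and $\chi_i\to1$. The point $z/w$ lies inside the wall at signed depth $y/(w\theta_m)$, which is of larger order than $1/m$. By (R1),
\[
\chi(z/w\in A_m)\to\chi(t^*\in\partial A,\ y>0).
\]
The last two terms in the exponent of $L_u$ tend to 0, uniformly in $u$. By \eqref{expo} and Laplace's method, the integral over $u$ concentrates at $u=\omega$ and
\[
\Lambda_i\to\alpha^{-1}e^{-y/\omega_1}\,\chi(\omega_1>\eta).
\]
Note that $\omega=\nu(t^*)$, that $dS=r^{k-1}d\xi\,d\omega$ and that, for $\omega_1>0$,
\[
\int_0^\infty\big\{\min(\alpha^{-1}e^{-y/\omega_1},1)-e^{-y/\omega_1}\big\}\,dy=\omega_1\log(1/\alpha).
\]
By \eqref{dom} and dominated convergence,
\[
\Phi_m(w)\to\log(1/\alpha)\int_{\cW_i\cap\partial A}\nu_1\,\chi(\nu_1>\eta)\,\phi_p(t-\zeta)\,dS .
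\]
As the sequence $w(m)$ is arbitrary, $\theta_mE_A(g_i)$ has the same limit. Substituting in \eqref{lagr} and letting $\eta\downarrow0$ proves \eqref{low}.

\proofpart{Part 3: the upper bound}
We begin with one lemma for each of the two tests.

\begin{lemma}
{\rm(a)} Suppose that $m\ge2$ and that $A_m$ contains the open balls of radius $2\eta$ with centres $\pm t^*$. Then $D_\pm(t)\le Lm(1+\|t\|)$ for all $t$, where $L$ depends only on $t^*$, $\eta$, $p$ and $\alpha$.

\nin{\rm(b)} For each compact subset $\mathcal K$ of the interior of $\conv A$, there is a constant $L'$ such that $D_\pm\le L'\log m$ on $\mathcal K$ for all large $m$.
\end{lemma}

\begin{proof}
It suffices to show that $\cE(t,\delta)\ge n/\alpha$ whenever $\|\delta\|$ exceeds the stated bound. Let $u=\delta/\|\delta\|$.

(a) We may assume that $u^Tt^*\ge0$. The open ball $U$ of radius $\eta/2$ with centre $t^*+3\eta u/2$ lies in $A_m$, and $u^Tt'\ge\eta$ for $t'\in U$. Let $N\ge\max(2,2/\eta)$. For $t'\in U$ and $N\le\rho/(1+\|t\|)\le2N$,
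\[
u^T(\rho t'-t)\ge\rho\eta/2\qquad\text{and}\qquad\|\rho t'-t\|^2+m(\rho^2-1)\le cm\rho^2 .
\]
So the indicator in the definition of $\cE$ equals 1 for all such $(t',\rho)$, once $\|\delta\|\ge2cNm(1+\|t\|)/\eta$. Since $n-1\ge p+1$, we then have
\[
\cE(t,\delta)\ge h(t)\vol(U)\,\{N(1+\|t\|)\}^{n-1}\ge cN^{n-1}.
\]
This is at least $n/\alpha$ for a suitable $N$ that does not depend on $m$.

(b) By compactness, there are $\eta>0$ and finitely many points $t^{(j)}\in A$ whose convex hull contains every point within distance $3\eta$ of $\mathcal K$. By (R1), after reducing $\eta$, the balls $U_j$ of radius $\eta$ with centres $t^{(j)}$ lie in $A_m$ for large $m$. Given $t\in\mathcal K$, choose $j$ with $u^T(t^{(j)}-t)\ge3\eta$. For $t'\in U_j$, $4\log m\le m(\rho-1)\le5\log m$ and $m$ large,
\[
u^T(\rho t'-t)\ge\eta\qquad\text{and}\qquad\|\rho t'-t\|^2+m(\rho^2-1)\le c\log m .
\]
So, for a suitable $L'$, $\|\delta\|\ge L'\log m$ implies that
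\[
\cE(t,\delta)\ge c\,\frac{\log m}{m}\Big(1+\frac{4\log m}{m}\Big)^{n-2}\ge cm^2\ge n/\alpha .\qedhere
\]
\end{proof}

\nin Since $\hat\Sigma(1+\|T\|)=\hat\Sigma+\|Z\|$, Lemma 1(a) gives the finiteness of the expected length that was stated after Theorem 1. By (R1) and $A=-A$, it applies with the same $L$ for all large $m$.

\begin{lemma}
Let $\kappa>0$ and $d\ge\max(1,\kappa)$. For $0\le x\le\kappa/d$,
\begin{equation}\label{arc}
\|t_x-t-xe_1\|\le\kappa(1+\|t\|)/m .
\end{equation}
If $t_x\in A_m$ for all such $x$, then
\[
\cP(t,d)\le2\,\big\{1+(2\kappa-\kappa^2/d^2)/m\big\}^{-m/2}.
\]
If also $t_x\notin A_m$ for all $x\ge2d$, then the factor 2 may be omitted.
\end{lemma}

\begin{proof}
Inequality \eqref{arc} follows from $1\le w_x\le1+\kappa/m$. Let $N_0$ and $N_1$ be the integrals of $w_x^{m-2}$ over $x\le0$ and over $0\le x\le\kappa/d$ respectively. The derivative of $w_x^m$ is $(d-x)w_x^{m-2}$. Hence $dN_0\le1$ and $dN_1\ge w_{\kappa/d}^m-1$, so that $N_0/(N_0+N_1)\le w_{\kappa/d}^{-m}$. Now $w_x\le1$ if and only if $x\le0$ or $x\ge2d$, and $w_x$ is symmetric about $x=d$. So the numerator of $\cP$ is at most $2N_0$, and at most $N_0$ under the additional assumption. The denominator exceeds the numerator by at least $N_1$.
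\end{proof}

By (a), (b) and the symmetry between the two endpoints, it remains to prove that
\begin{equation}\label{up}
\limsup_{m\to\infty}\ E\{WD_+(T)\,\chi(T\in A_m)\}/\log m\le\log(1/\alpha)\,\Pi_+ .
\end{equation}
Define $B_m(d)=\{t\in A_m:D_+(t)>d\}$ and $q_m(t)=E\{W^{p+1}\phi_p(Wt-\zeta)\}$. The expectation in \eqref{up} equals
\[
\int_0^\infty\Psi_m(d)\,dd,\qquad\text{where }\ \Psi_m(d)=\int_{B_m(d)}q_m(t)\,dt\le1 .
\]
Note that $q_m(t)\to\phi_p(t-\zeta)$ uniformly on compact sets. Also, $q_m(t)\le c(1+\|t\|)^{-p-3}$ for $m\ge3$, because $\phi_p(Wt-\zeta)\le c\,(1+W^{-p-3})(1+\|t\|)^{-p-3}$.

\smallskip
\nin{\sl Step 1: a crude bound.} Let $\kappa_0=\log(4/\alpha)$. For this value of $\kappa$, the bound in Lemma 2 (with the factor 2) is less than $\alpha(1-1/n)$ when $d\ge d_0$ and $m$ is large, for a suitable $d_0$. Suppose that $d\ge d_0$, $t\in A_m$ and
\[
\dist(t,\cZ)>c_1(1+\|t\|)(1/d+1/m),
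\]
where $c_1$ is a sufficiently large constant. For any $d'\ge d$, \eqref{arc} and (R1) show that the points $t_x$ defined using $d'$ lie in $A_m$ for $0\le x\le\kappa_0/d'$. By Lemma 2, $D_+(t)\le d$. On the other hand, $D_+(t)>d$ implies that $1/m<L(1+\|t\|)/d$, by Lemma 1(a). Therefore
\begin{equation}\label{near}
t\in B_m(d)\quad\text{implies that}\quad\dist(t,\cZ)\le c\,(1+\|t\|)^2/d .
\end{equation}
Apply \eqref{tube} on each shell $j\le1+\|t\|<j+1$ and sum over $j$. For $R\ge1$, this gives
\begin{equation}\label{tail}
\int_{B_m(d)}\chi(1+\|t\|\ge R)\,q_m(t)\,dt\le\frac{c}{Rd}.
\end{equation}
Thus $\Psi_m(d)\le c/d$ for $d\ge d_0$. For $d\ge Lm$, Lemma 1(a) lets us take $R=d/(Lm)$, so that $\Psi_m(d)\le cm/d^2$. Consequently, the integral of $\Psi_m$ outside the interval $[(\log m)^2,\,m/\log m]$ is $O(\log\log m)$. So \eqref{up} will follow if we show that, for every sequence $d=d_m$ in this interval,
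\begin{equation}\label{fine}
\limsup_{m\to\infty}\ d\,\Psi_m(d)\le\log(1/\alpha)\,\Pi_+ .
\end{equation}

\smallskip
\nin{\sl Step 2: proof of \eqref{fine}.} Fix $\eta>0$ and $\kappa>\log(1/\alpha)$. By \eqref{tail}, the points outside a sufficiently large closed ball contribute at most $\eta$ to $d\,\Psi_m(d)$. Within this ball, consider the points of $\partial A$ that are neither interior to $\conv A$ nor ordinary points of a wall. They form a compact set, which is $S$-null by (R3). We may therefore cover it by finitely many open balls whose radii $R_j$ make $\sum_jR_j^{p-1}$ as small as we please. By \eqref{near} and \eqref{tube}, these balls can be chosen to contribute at most $\eta$. The remainder of the large ball is compact. It is covered by finitely many small balls $U$, each centred at a point of one of the following three kinds.

(i) A point interior to $\conv A$. By Lemma 1(b) and $d\ge(\log m)^2$, $B_m(d)$ does not meet $U$ for large $m$.

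(ii) A point outside the closure of $A$. By (R1), every point of $A_m\cap U$ is within $O(1/m)$ of $\cZ$. By \eqref{tube}, the contribution is $O(d/m)$, which tends to 0.

(iii) An ordinary point of a wall $\{\|Ht\|=r\}$ that belongs to $\partial A$. We take $U$ so small that, on a neighbourhood of its closure, $Ht\ne0$, $\cZ$ coincides with the wall and $A$ coincides with its inner side. We claim that, for large $m$, every $t\in B_m(d)\cap U$ satisfies
\begin{equation}\label{layer}
-c_0/m\le r-\|Ht\|\le\big(\kappa\,\nu_1^+(t)+\eta\big)/d .
\end{equation}
The first inequality is (R2). Suppose that the second fails. Take any $d'\ge d$ and define $t_x$ using $d'$.

First suppose that $He_1\ne0$. For $0\le x\le\kappa/d'$,
\[
\|H(t+xe_1)\|\le\|Ht\|+x\,\nu_1(t)+O(d^{-2})\le r-\eta/d+O(d^{-2}).
\]
Since $d\to\infty$ and $d/m\to0$, it follows from \eqref{arc} and (R1) that $t_x\in A_m$. For $x\ge2d'$ we have $w_x\le1$, so that $\|Ht_x\|\ge2d\,\|He_1\|-\|Ht\|$, and $t_x\notin A_m$ by (R2). By Lemma 2, $\cP(t,d')\le e^{-\kappa}+o(1)<\alpha(1-1/n)$, uniformly in $t$ and $d'$.

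Now suppose that $He_1=0$. Then $\|H(t+xe_1)\|=\|Ht\|<r-\eta/d$, so that $t_x\in A_m$ for $0\le x\le\kappa_0/d'$. Lemma 2, with $\kappa_0$ and the factor 2, gives $\cP(t,d')<\alpha(1-1/n)$.

In both cases $D_+(t)\le d$, which proves the claim.

For each wall, integrate $q_m$ over the part of the layer \eqref{layer} that lies in the union of its balls of the third kind, using the coordinates $(\xi,\omega,\varrho)$ of Part 2. Adding all the contributions, we find that
\[
\limsup_{m\to\infty}\ d\,\Psi_m(d)\le2\eta+\sum_i\int_{\cW_i\cap\partial A}(\kappa\,\nu_1^++\eta)\,\phi_p(t-\zeta)\,dS .
\]
Letting $\eta\downarrow0$ and $\kappa\downarrow\log(1/\alpha)$ gives \eqref{fine}. This completes the proof of Theorem 1.

\heading{Appendix B: Proofs of Proposition 1 and Corollary 1}
{\sl Proposition 1(a).} Let $\ell_m$ be the critical value of the test. The distribution function of $sF_{s,m}$ differs from that of $\chi^2_s$ by $O(1/m)$, uniformly on compact subsets of $(0,\infty)$. Hence $\sqrt{s\ell_m}=r+O(1/m)$. Take $\cZ=\{\|Ht\|=r\}$. For acceptance, $A=\{\|Ht\|<r\}$ and $\cZ$ is the only wall. For rejection, $A=\{\|Ht\|>r\}$, $\conv A=\R^p$ and there are no walls.

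\smallskip
\nin{\sl Proposition 1(b).} Regard each model as a subspace $N$ of values of $\mu$, with projection $H_N$. Its residual sum of squares is $\hat\Sigma^2\{m+\|(I_p-H_N)T\|^2\}$. So minimizing $C_p$ is the same as minimizing $\Gamma_N(T)$, where
\[
\Gamma_N(t)=\|(I_p-H_N)t\|^2+2\dim N .
\]
For selection of $M$, let $\cZ$ be the zero set of $\prod_{N\ne M}(\Gamma_N-\Gamma_M)$ and let $A$ be the set on which every factor is positive. Each $N$ that strictly contains $M$ gives a wall
\[
\|(H_N-H_M)t\|^2=2(\dim N-\dim M).
\]
Let $B$ be the open convex set of points strictly inside all of these walls, so that $A\subset B$ and $0\in B$. Choose $u\in M$ that lies in no model $N$ that fails to contain $M$. For $t\in B$ and all large $x$, both $t+xu$ and $t-xu$ are in $A$. Hence $A$ is nonempty and $\conv A=B$, which gives (R3). Conditions (R1) and (R2) are immediate for $C_p$.

Minimizing AIC is the same as minimizing
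\[
\Gamma_N^*(t)=e^{2\dim N/n}\{m+\|(I_p-H_N)t\|^2\}-m ,
\]
and $|\Gamma_N^*-\Gamma_N|\le c(1+\Gamma_N)/m$. Suppose that, at $t$, AIC selects $M'$ and $C_p$ selects $M''$. Comparison with the full model shows that $\Gamma_{M'}(t)$ and $\Gamma_{M''}(t)$ are bounded, for large $m$. Therefore
\[
0\le\Gamma_{M'}(t)-\Gamma_{M''}(t)\le c/m ,
\]
which gives (R2). For (R1), suppose that exactly one of $M'$ and $M''$ is $M$. If they have the same dimension, then the two criteria rank them in the same way, so that they are tied and $t\in\cZ$. Otherwise, $\Gamma_{M'}-\Gamma_{M''}$ is a quadratic form plus a nonzero constant. It then vanishes at $\rho t$ for some $\rho$ with $|\rho-1|\le c/m$, so that $\dist(t,\cZ)\le c\|t\|/m$.

\smallskip
\nin{\sl Proposition 1(c).} Let $\cZ$ be the union of the hyperplanes that define the polyhedra and their reflections in the origin. Take $A_m=A=A_*\setminus\cZ$. Suppose that $A$ lies on one side of one of these hyperplanes. Since $A=-A$ is open and nonempty, this hyperplane misses the origin. Together with its reflection it forms a wall that satisfies (R2), and we take all such walls. Almost every point of $\partial A$ lies on exactly one hyperplane, and $A$ contains a half-ball centred at this point. If the point is not interior to $\conv A$, then $\conv A$ has a supporting hyperplane there, which must be the one bounding this half-ball. This gives (R3).

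\smallskip
\nin{\sl Corollary 1(a).} For rejection there are no walls. For acceptance, $\Pi=0$ if $b=0$, so assume that $b\ne0$. Integrate out $(I_p-H)t$. In the range of $H$, use coordinates $(x_1,x')$, where $x_1$ is measured along $He_1/\|b\|$. On the sphere $x_1^2+\|x'\|^2=r^2$, we have $|\nu_1|=\|b\|\,|x_1|/r$, so that $|\nu_1|\,dS=\|b\|\,dx'$ on each hemisphere. In these coordinates, $H\zeta$ has first component $\psi\|\gamma\|$ and its other components have squared norm $(1-\psi^2)\|\gamma\|^2$. This gives the formula, with $Q=\|x'\|^2$. When $\gamma=0$, it equals $2\|b\|(2\pi)^{-s/2}e^{-r^2/2}$ times the volume of a ball of radius $r$ in $\R^{s-1}$, which is the stated value.

\smallskip
\nin{\sl Corollary 1(b).} The estimator under $M$ is $\sqrt{v_{11}}\,e_1^TH_MZ$, which is identically $\hat\Theta$ if and only if $e_1\in M$. The normal to every wall lies in $M^\perp$, so $\Pi=0$ in this case. Now let $e_1\notin M$. The convex set $B'=B\cap M^\perp$ is bounded, because the full model gives a wall. If $U$ is a ball in $M$ sufficiently far out in the direction $u$, then $U+B'\subset A$. So the sum of $U$ and the relative boundary of $B'$ lies in $\partial A$ and on the walls. The normals to a bounded convex body in $M^\perp$ cannot be almost everywhere orthogonal to the nonzero vector $(I_p-H_M)e_1$. Hence $\Pi>0$.

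\heading{Appendix C: Proof of Theorem 2}
Take $v_{11}=1$ and condition on $(Z_2,\dots,Z_p)$ and $R^2=(Z_1-\theta)^2+m\hat\Sigma^2$. Write $z(u)$ for the value of $Z$, and $w(u)=\{(R^2-u^2)/m\}^{1/2}$ for the value of $\hat\Sigma$, when $Z_1-\theta=u$. The statistic $T^*=(Z_1-\theta)/\hat\Sigma$ is an increasing function of $Z_1-\theta$ and its conditional distribution is $t_m$. Also, $\theta\in I(k)$ if and only if $|T^*|\le k$, that is, $|u|\le Rk/\sqrt{m+k^2}$.

The event $F\le\ell$ is
\[
\|Hz(u)\|^2-s\ell\,(R^2-u^2)/m\le0 .
\]
The left-hand side is a strictly convex quadratic in $u$. So the solutions form an interval in $[-R,R]$, which we may assume has positive length. Its midpoint $u_0$ minimizes the quadratic, so that $e_1^THz(u_0)+s\ell\,u_0/m=0$. Hence
\[
|u_0|\le\frac{m}{s\ell}\,\|b\|\,\|Hz(u_0)\|\le\frac{m}{s\ell}\,\|b\|\,\sqrt{s\ell}\;w(u_0)=k_0\,w(u_0).
\]
Thus, given acceptance, $T^*$ has a $t_m$ distribution truncated to an interval that meets $[-k_0,k_0]$.

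Suppose that a $t_m$ variable is truncated to $[x_1,x_2]$, where $0\le x_1\le k$. The probability that it exceeds $k$ is 0 if $x_2\le k$, and otherwise it is
\begin{equation}\label{trunc}
\frac{G(k)-G(x_2)}{G(x_1)-G(x_2)}\le\frac{G(k)}{G(x_1)} .
\end{equation}

(a) If the truncation interval contains 0, split it at 0. Each resulting interval, or the original one if it does not contain 0, has its endpoint nearest to 0 in $[-k_0,k_0]$. By \eqref{trunc} and symmetry, the conditional probability of non-coverage is at most $G(k)/G(k_0)=\alpha$. For rejection, the F test is unbiased, so $P(F>\ell)\ge\alpha_0$. Thus $P(\theta\notin I(k))=\alpha\,\alpha_0\le\alpha\,P(F>\ell)$.

(b) If the interval contains 0, split it at 0 and apply \eqref{trunc} with $x_1=0$ and $k=t(m)$. The conditional probability of non-coverage is at most $\alpha$. If it does not contain 0, then each of its points satisfies
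\[
|u|\le2|u_0|\le2Rk_0\big/\sqrt{m+k_0^2}.
\]
By \eqref{cond}, coverage is then certain.

(c) Let $\sigma=1$ and $\mu=xu_*$, where $u_*=He_1/\|b\|$, and let $x\to\infty$. Given acceptance, $(Z,\hat\Sigma)/x$ has density proportional to
\[
w^{m-1}\exp\{-x^2(\|z-u_*\|^2+mw^2)/2\}
\]
on the convex cone $\|Hz\|\le\sqrt{s\ell}\,w$. It therefore converges in probability to the unique minimizer of $\|z-u_*\|^2+mw^2$ on this cone, which is $w=\sqrt{s\ell}/(m+s\ell)$, $z=\sqrt{s\ell}\,w\,u_*$. Hence $|T^*|\to\|b\|(1-\sqrt{s\ell}\,w)/w=k_0>k$ in conditional probability, and the conditional coverage tends to 0.

\heading{References}

\rf Andrews, I., Kitagawa, T., McCloskey, A.: Inference on winners. Quarterly Journal of Economics 139, 305--358 (2024)

\rf Berger, R.L., Boos, D.D.: P values maximized over a confidence set for the nuisance parameter. Journal of the American Statistical Association 89, 1012--1016 (1994)

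\rf Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

\rf Chin, S.F., Storkson, J.M., Albright, K.J., Cook, M.E., Pariza, M.W.: Conjugated linoleic acid is a growth factor for rats as shown by enhanced weight gain and improved feed efficiency. Journal of Nutrition 124, 2344--2349 (1994)

\rf de Chaisemartin, C., D'Haultf{\oe}uille, X.: Is inference conditional on not rejecting a pre-test less reliable than unconditional inference? arXiv:2407.03725 (2024)

\rf Elliott, G., M\"uller, U.K., Watson, M.W.: Nearly optimal tests when a nuisance parameter is present under the null hypothesis. Econometrica 83, 771--811 (2015)

\rf Fithian, W., Sun, D., Taylor, J.: Optimal inference after model selection. arXiv:1410.2597 (2014)

\rf Hoff, P., Tokdar, S.: Selective and marginal selective inference for exceptional groups. arXiv:2509.13538 (2025)

\rf Kabaila, P., Farchione, D.: The coverage probability of confidence intervals in regression after a preliminary F test. arXiv:1003.2439 (2010). Revised version in Journal of Statistical Planning and Inference 142, 956--964 (2012)

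\rf Kivaranovic, D., Leeb, H.: On the length of post-model-selection confidence intervals conditional on polyhedral constraints. Journal of the American Statistical Association 116, 845--857 (2021)

\rf Kivaranovic, D., Leeb, H.: A (tight) upper bound for the length of confidence intervals with conditional coverage. Electronic Journal of Statistics 18 (2024). arXiv:2007.12448

\rf Lee, J.D., Sun, D.L., Sun, Y., Taylor, J.E.: Exact post-selection inference, with application to the lasso. Annals of Statistics 44, 907--927 (2016)

\rf McGough, O., Witten, D., Kessler, D.: Conditional inference for F-screening in linear regression. arXiv:2505.23113 (2025)

\rf Olshen, R.A.: The conditional level of the F-test. Journal of the American Statistical Association 68, 692--698 (1973)

\rf Pratt, J.W.: Length of confidence intervals. Journal of the American Statistical Association 56, 549--567 (1961)

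\rf R\"ugamer, D., Greven, S.: Selective inference after likelihood- or test-based model selection in linear models. Statistics and Probability Letters 140, 7--12 (2018)

\rf Wasserman, L., Ramdas, A., Balakrishnan, S.: Universal inference. Proceedings of the National Academy of Sciences 117, 16880--16890 (2020)

\rf Wongkew, R.: Volumes of tubular neighbourhoods of real algebraic varieties. Pacific Journal of Mathematics 159, 177--184 (1993)

\end{document}
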